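# The price of divisibility in the tradeoff between explorations and repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol indices of a stochastic model can be estimated by exploring the input space $n$ times and repeating each run $m$ times. In Mazo's two-stage procedure the product $nm$ is fixed before $m$ is chosen, so that $m$ must be one of its divisors. The choice of that product was left open. It is settled here, asymptotically, for the criterion that the procedure minimizes: the summed variance of the estimators that rank the inputs. Under the constraint $nm\le N$, the smallest relative loss that can be guaranteed over all bounded models is equivalent to $1/(2\log^2N)$. If the ideal number of repetitions lies in $[x,2x]$, with $2\log N\le x\le\sqrt N/2$, the logarithm of the smallest loss is found up to constant factors. One budget, built from random primes, achieves that order for all $x$. Its divisors are as dense as counting allows, up to a constant in the exponent: near $\sqrt N$, their relative gaps are at most $\exp(-c\log N/\log\log N)$. No unproved hypothesis is used. As a by-product, infinitely many integers $M$ are found such that every smaller positive integer is a sum of $O(\log\log M\,\log\log\log M)$ distinct divisors of $M$. This matches a recent lower bound of Campbell.

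**Key words.** Sobol indices, stochastic model, budget, minimax regret, divisors, zero-density estimate.

**AMS subject classifications.** 65C05, 62K05, 11N25, 11M26

## 1. Introduction

Sobol indices [13] measure how much each input of a model contributes to the variance of the output. When the model is stochastic, a Monte-Carlo estimator has to share its calls between explorations of the input space and repetitions at a given input. This allocation has been studied in [8, 9, 14, 20].

In the procedure of Mazo [9], a number of calls is set aside, a pilot sample estimates the ideal number of repetitions, and the best design that uses exactly those calls is run. The available designs are thus indexed by the divisors of one integer, and the guarantee in [9, Theorem 3.7] is relative to the best of them. If the integer is prime, that guarantee can be very weak. Factorials are recommended in [9, Remark 3.2]. In [9, Section 6], it is suggested that giving up a few calls may buy a better set of divisors, and the problem is listed as open.

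This paper shows how much can be gained in this way. Let $N$ be the largest affordable product of explorations and repetitions. Whatever product $M\le N$ is fixed in advance, there is a bounded model for which the variance exceeds that of the best affordable design by a proportion of at least $(1-o(1))/(2\log^2N)$. This bound is achieved. Factorials miss it by a factor of order $(\log\log N)^2$ or more. A second pair of bounds describes how the loss decreases when the model calls for many repetitions. Both lower bounds hold even if the pilot makes no error.

The upper bounds require integers whose divisors are dense at every scale. Such integers have been studied in connection with a problem of Erdős [15, 17]. Near the square root of a factorial $M$, Berend and Harmse [2] obtained relative gaps of size $\exp\{-c(\log\log M)^2\}$. The integers of Vose [17, 18] reach $\exp\{-c\sqrt{\log M}\}$, which is the best earlier bound known to us. The bound $\exp\{-c\log M/\log\log M\}$ is obtained here. It is optimal up to the value of $c$. Together with the lower bound of Campbell [4], it determines the minimal order of the number of distinct divisors of $M$ needed to represent all smaller integers.

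Two known ideas are used. The first is that random subset sums are well distributed [5]. The second is that the multiplicative distribution of integers with small prime factors is governed by the zeros of the zeta function [15, 19]. The step that seems to be new is to draw factors of many different sizes, the few large ones correcting the few frequencies that the small ones may miss.

The designs and the loss are defined in Section 2. The statistical results are in Section 3. Section 4 contains the arithmetic results and does not depend on Section 3. An example is computed in Section 5, and Section 6 is a discussion. The proofs are gathered in the appendices.

## 2. Monte-Carlo designs for stochastic models

### 2.1. The estimators and their variance

The setting is that of [9]. The output is $Y=f(X,Z)$, where $X$ has $p\ge2$ independent components and $Z$ is a hidden noise, independent of $X$ and drawn afresh at each call. The number $p$ is fixed. Put
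$$g(X)=\mathrm E(Y|X),\qquad \sigma^2(X)=\mathrm{Var}(Y|X),\qquad D_j=\mathrm E\,[\mathrm E(Y|X_j)^2].$$
The first-order Sobol index of $X_j$ is $D_j-(\mathrm EY)^2$ divided by $\mathrm{Var}\,Y$ (first kind) or by $\mathrm{Var}\,g(X)$ (second kind). In both cases the inputs are ranked by the *discriminators* $D_j$.

Let $\tilde X_{-j}$ be an independent copy of $X$ whose $j$th component has been replaced by $X_j$. One exploration draws $X,\tilde X_{-1},\dots,\tilde X_{-p}$ and runs the model $m$ times at each of these points. This gives averages $\bar Y_0,\bar Y_1,\dots,\bar Y_p$. The estimator $\widehat D_j$ is the mean of $\bar Y_0\bar Y_j$ over $n$ independent explorations. The *design* $(n,m)$ costs $(p+1)nm$ calls.

Write $g_0,\sigma_0^2$ for the values of $g,\sigma^2$ at $X$, and $g_j,\sigma_j^2$ for their values at $\tilde X_{-j}$. Given the inputs, $\bar Y_0$ and $\bar Y_j$ are independent. Hence $\widehat D_j$ is unbiased and
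$$V(n,m):=\sum_{j=1}^p\mathrm{Var}\,\widehat D_j=\frac{v(m)}{nm},\qquad v(m)=\zeta_1m+\zeta_2+\frac{\zeta_3}{m},\tag{2.1}$$
where
$$\zeta_1=\sum_j\mathrm{Var}(g_0g_j),\qquad \zeta_2=\sum_j\mathrm E(g_0^2\sigma_j^2+g_j^2\sigma_0^2),\qquad \zeta_3=\sum_j\mathrm E\,\sigma_0^2\sigma_j^2 .$$
By [9, Proposition 3.1], the miss-ranking error, that is, the expected sum of the absolute errors on the ranks, is at most $4(p-1)V(n,m)/\min_{j<j'}|D_j-D_{j'}|^2$. The ratio of two values of $V$ is therefore also the ratio of the corresponding guarantees.

Denote by $\mathcal F$ the set of models with bounded output, distinct discriminators and $\zeta_1,\zeta_3>0$. The ideal number of repetitions is $m^*=\sqrt{\zeta_3/\zeta_1}$, and
$$v(m)=\zeta_2+2\sqrt{\zeta_1\zeta_3}\,\cosh\log(m/m^*).\tag{2.2}$$

### 2.2. Definition of the regret

Suppose that $(p+1)N$ calls are affordable. The two-stage procedure of [9] first fixes an integer $M\le N$, which we call the *budget*. It spends the other $(p+1)(N-M)$ calls on estimating $m^*$. It then runs a design with $nm=M$.

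**Definition 2.1** (Regret). *The regret of the budget $M\le N$ at the model $f$ is*
$$\mathrm{Reg}_N(M,f)=\frac{\min_{nm=M}V(n,m)}{\min_{nm\le N}V(n,m)}-1,$$
*where $n$ and $m$ range over the positive integers.*

The numerator uses the best divisor of $M$. A lower bound on the regret thus applies to every pilot estimator. The regret accounts both for the calls that are given up and for the designs that are missing.

The constraint $nm=M$ is essential to what follows. If it is dropped, one may take the integer $m$ that minimizes $v$ and then run $\lfloor N/m\rfloor$ explorations. The relative loss is then at most $m/(N-m)$, which is $O(N^{-1/2})$ when $m^*\le\sqrt N$. It will be seen that no budget fixed in advance guarantees as much.

## 3. Choosing the number of calls

### 3.1. The regret and the gaps between divisors

For $x>0$, put
$$\Delta_M(x)=\min_{d\mid M}|\log(d/x)|.$$
This function is 1-Lipschitz in $\log x$ and satisfies $\Delta_M(x)=\Delta_M(M/x)$. If $Q$ divides $M$ then $\Delta_M\le\Delta_Q$.

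**Proposition 3.1.** *Let $M\le N$.*

(i) *For every $f\in\mathcal F$, we have $1+\mathrm{Reg}_N(M,f)\le (N/M)\cosh\Delta_M(m^*)$.*

(ii) *For every positive integer $q<N$,*
$$\sup_{f\in\mathcal F:\ m^*=q}\{1+\mathrm{Reg}_N(M,f)\}\ge\frac{N-q}{M}\cosh\Delta_M(q).$$

(iii) *If $1,\dots,k$ divide $M$, and if $m^*\le k$ or $m^*\ge N/k$, then $1+\mathrm{Reg}_N(M,f)\le(N/M)^2$.*

The size of the gaps will be measured by
$$\lambda_N(x)=\frac{\log x}{\log\log N}\,\log\frac{\log N}{\log x},\qquad \tfrac12\log N\le x\le\sqrt N .\tag{3.1}$$
If $x=(\log N)^a$ with $a\ge1$ fixed, then $\lambda_N(x)\sim\log x$. If $x=N^\alpha$ with $0<\alpha\le1/2$, then $\lambda_N(x)=\alpha\log(1/\alpha)\log N/\log\log N$.

### 3.2. Lower bounds

**Theorem 3.2.** (i) *As $N\to\infty$, uniformly in $M\le N$,*
$$\sup_{f\in\mathcal F}\mathrm{Reg}_N(M,f)\ge\frac{1-o(1)}{2\log^2N}.$$

(ii) *For all large $N$, all $M\le N$ and all $x$ with $2\log N\le x\le\sqrt N/2$,*
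$$\sup_{f\in\mathcal F:\ x\le m^*\le2x}\mathrm{Reg}_N(M,f)\ge e^{-29\lambda_N(x)}.$$

In (ii), the budget may be chosen with knowledge of $x$. Thus, knowing $m^*$ within a factor of two does not remove the loss. The lower bound is $N^{-o(1)}$ for every $x$.

*Remark 3.3.* Most budgets do much worse than these bounds, and so do factorials.

If $M=r!\le N$, then the least prime above $r$ does not divide $M$ and is at most $(1+o(1))\log N/\log\log N$. Inequality (A.2) below then gives a worst-case regret of at least $(1-o(1))(\log\log N)^2/(2\log^2N)$.

Next, let $t\ge4$ and suppose that $M$ has consecutive divisors $d<d'$ with $d'/d>t$. By symmetry we may take $dd'\le M$. For large $N$, Proposition 3.1(ii) with $q=\lceil\sqrt{dd'}\rceil$ gives a worst-case regret of at least $\sqrt t/8-1$. By a theorem of Saias [12], only $O(N\log t/\log N)$ integers $M\le N$ have no such pair of divisors.

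### 3.3. A budget that achieves the bounds

**Theorem 3.4.** *Let $0<\varepsilon<1/4$. There is $c>0$, depending only on $\varepsilon$, such that for all large $N$ there is an integer $Q\le N^{1-\varepsilon}$ with the following property. For every multiple $M$ of $Q$ in $[N-2N^{1-\varepsilon},N]$ and every $f\in\mathcal F$,*

(i) $\displaystyle \mathrm{Reg}_N(M,f)\le\frac{1+o(1)}{2(1-2\varepsilon)^2\log^2N}$, *where $o(1)$ does not depend on $M$ or $f$;*

(ii) $\mathrm{Reg}_N(M,f)\le e^{-c\lambda_N(m^*)}$ *if $\log N\le m^*\le\sqrt N$.*

The integer $Q$ does not depend on the model. Boundedness of the output is not needed here: a finite fourth moment suffices. Theorems 3.2 and 3.4 combine as follows.

**Corollary 3.5.** *As $N\to\infty$,*
$$\min_{M\le N}\ \sup_{f\in\mathcal F}\mathrm{Reg}_N(M,f)\sim\frac1{2\log^2N}.$$
*Moreover, there is an absolute constant $c>0$ such that, for all large $N$ and all $x$ with $2\log N\le x\le\sqrt N/2$,*
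$$e^{-29\lambda_N(x)}\le\min_{M\le N}\ \sup_{f\in\mathcal F:\ x\le m^*\le2x}\mathrm{Reg}_N(M,f)\le e^{-c\lambda_N(x)} .$$

For instance, if $m^*$ is of order $N^\alpha$ with $0<\alpha<1/2$, the minimax regret is $\exp\{-\Theta(\log N/\log\log N)\}$.

### 3.4. Performance of the two-stage procedure

The multiple $M$ in Theorem 3.4 can be taken with $N-M\ge N^{1-\varepsilon}$. This leaves enough calls to estimate $m^*$ consistently, for example with the estimator of [9, Corollary 3.5].

**Corollary 3.6.** *Fix $f\in\mathcal F$ and $0<\varepsilon<1/4$, and let $Q$ be the integer built in the proof of Theorem 3.4. Let $M$ be a multiple of $Q$ in $[N-2N^{1-\varepsilon},N]$. Let $\widehat m^*$ be a consistent estimator of $m^*$, and let $\widehat m$ be a divisor of $M$ nearest to $\widehat m^*$ on the logarithmic scale. With probability going to one as $N\to\infty$,*
$$V(M/\widehat m,\widehat m)\le(1+3N^{-\varepsilon})\min_{nm\le N}V(n,m).$$

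The benchmark is now the best of all affordable designs, whereas in [9, Theorem 3.7] it is restricted to the divisors of $M$. There is no conflict with Theorem 3.2, in which the unfavorable model changes with $N$.

## 4. Integers with dense divisors

### 4.1. The smallest possible gaps

**Theorem 4.1.** *Let $0<\varepsilon<1/4$ and $k=\lfloor(1-2\varepsilon)\log N\rfloor$. There is $c\in(0,1]$, depending only on $\varepsilon$, such that for all large $N$ some integer $Q\le N^{1-\varepsilon}$ is divisible by $1,\dots,k$ and satisfies*
$$\Delta_Q(x)\le\min\Big\{\frac1{k-1},\ e^{-c\lambda_N(x)}\Big\}\qquad\text{for all }k\le x\le\sqrt N.$$

Proposition 4.2 shows that the exponent has the right order at each scale.

**Proposition 4.2.** *For all large $N$, all $M\le N$ and all $x$ with $2\log N\le x\le\sqrt N/2$, there is an integer $q\in[x,2x]$ such that $\Delta_M(q)\ge e^{-14\lambda_N(x)}$.*

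### 4.2. A random construction

Powers of two are cheap. It is therefore enough to find divisors whose base-two logarithms are dense modulo one. They are produced by Algorithm 4.1, in which $\Lambda$ is the von Mangoldt function. The parameters are a real $y$, an integer $w$ and a real $H$ such that
$$4\le w\le y,\qquad y\le H\le e^y.\tag{4.1}$$
In the proof of Theorem 4.1, $y$ is $\log N$, while $w$ and $H$ depend on the scale.

---

**Algorithm 4.1** Draw an integer with dense divisors

Let $I$ be the least integer $i\ge0$ with $2^i\log y\ge\log H$.

**for** $i=0$ to $I$ **do**

1. Put $P_i=y^{150\cdot2^i}$ and $s_i=\big\lceil 4\,(18\log y+2^{-3(i-1)/2}\log H)/\log w\big\rceil$.
2. If $i<I$, let $\nu_i$ be the law on the positive integers proportional to $\Lambda(a)a^{-1}\max\{0,1-|\log_2(a/P_i)|\}$. If $i=I$, let $\nu_i$ be the law of $\lfloor P_i2^U\rfloor$, with $U$ uniform on $[0,1]$.
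3. Draw $s_i$ batches of $w$ integers from $\nu_i$, all draws being independent.

**end for**

Return the product $R$ of all the integers drawn.

---

**Proposition 4.3.** *Put $A=10^5$. There is an absolute constant $y_0$ such that the following holds whenever $y\ge y_0$ and (4.1) is satisfied. Let*
$$B=A\,\frac{\log H\,\log y}{\log w}.$$
*Then $\log R\le wB$. Moreover, with probability at least $1-4/y$, for every real $z\ge e^B$ there are a divisor $d$ of $R$ and an integer $b\ge0$ such that $|\log(2^bd/z)|\le H^{-1/2}$.*

The idea is as follows. Under the Riemann hypothesis, the batches of level zero would damp all the frequencies up to $H$. Without it, a frequency can escape level $i$ only if it is close to a zero of the zeta function with real part above $1-2^{-i}/50$. The logarithm of the number of such frequencies is essentially proportional to $2^{-3i/2}$, and so is the number of batches needed to damp them at the next level. The cost of a batch is proportional to $2^i$. The total cost is thus a convergent series.

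### 4.3. A consequence for a problem of Erdős

An integer $M$ is *practical* if every smaller positive integer is a sum of distinct divisors of $M$. Let $h(M)$ be the least number of terms that always suffices. Erdős asked how small $h(M)$ can be. Vose [18] proved that $h(M)=O(\sqrt{\log M})$ infinitely often. The smallest upper bound of which we are aware is $O((\log\log M)^2)$; see [16]. In the other direction, Campbell [4] proved that
$$h(M)\ge\tfrac1{128}\log\log M\,\log\log\log M$$
for all large practical $M$. The related problem of the length of Egyptian fractions, in which the denominators need not divide a prescribed integer, is treated in [3, 11].

**Corollary 4.4.** *There is an absolute constant $C$ such that, for all large $N$, the interval $[N-N^{4/5},N]$ contains a practical number $M$ with*
$$h(M)\le C\log\log M\,\log\log\log M .$$

Hence Campbell's bound is sharp up to the constant. The deduction from Theorem 4.1 uses the classical greedy expansion. Its steps are counted separately below and above $\sqrt M$, as was done for factorials by Hughes [7].

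## 5. Numerical example

The constants in Algorithm 4.1 are too large for practical use, but Proposition 3.1 can be applied directly to any budget. Take $N=10091$, which is prime. Table 1 compares four choices. Its entries are bounds calculated from the proposition; no simulation is involved.

| $M$ | Type | $q$ in Proposition 3.1(ii) | Worst-case regret |
|---|---|---|---|
| 10091 | all the calls | 100 | at least 4800% |
| 5040 | factorial | 1 | at least 100% |
| 10000 | round number | 3 | at least 5% |
| 10080 | many divisors | 11 | between 0.37% and 0.53% |

*Table 1: Worst-case regret of four budgets when $N=10091$.*

The integer $10080$ is divisible by $1,\dots,10$, and its consecutive divisors between $10$ and $1008$ have ratios at most $6/5$. The upper bound in the last row then follows from parts (i) and (iii). For comparison, $1/(2\log^2N)$ is about $0.59\%$.

## 6. Discussion

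The loss caused by fixing the number of calls before the number of repetitions has been determined. Its minimax value has an exact equivalent, and its dependence on the ideal number of repetitions is known up to a constant in the exponent. A well-chosen budget makes the loss small. It cannot make it polynomially small in the worst case, whereas choosing the number of explorations last does so when $m^*\le\sqrt N$.

The results concern the variance of the estimators of [9] and the resulting bound on the miss-ranking error. They are not lower bounds for the miss-ranking error itself, or for other sampling schemes.

Several questions remain. First, the constants in the exponents of Theorem 4.1 and Proposition 4.2 are far apart. Second, a deterministic construction with moderate constants would be useful. Third, the budget might be randomized, which could lower the constant $1/2$ in Corollary 3.5.

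## Appendix A. Proofs

In this appendix, $y=\log N$ and $\lambda=\lambda_N$, and $N$ is large except in the first proof. As a function of $u=\log x$, the quantity $\lambda(x)$ is concave, with derivative $(\log(y/u)-1)/\log y\in[-1,1]$. Its minimum is thus reached at an endpoint. It follows that, on the range (3.1),
$$\tfrac12\log y\le\lambda(x)\le\min\{\log x,\ y/\log y\},\qquad|\lambda(x)-\lambda(x')|\le|\log(x/x')|.\tag{A.1}$$
The prime number theorem is used in two forms: the logarithms of $\mathrm{lcm}(1,\dots,k)$ and of the product of the primes up to $k$ are both equivalent to $k$.

**Proof of Proposition 3.1.** (i) By (2.1), the denominator in Definition 2.1 is at least $v(m^*)/N$. By (2.2) and $\zeta_2\ge0$, the numerator is at most $v(m^*)\cosh\Delta_M(m^*)/M$.

(ii) Let $\delta>0$. Lemma C.1 gives a model with $m^*=q$ and $\zeta_2\le2\delta\sqrt{\zeta_1\zeta_3}$. The numerator is at least $2\sqrt{\zeta_1\zeta_3}\cosh\Delta_M(q)/M$. The design $(\lfloor N/q\rfloor,q)$ shows that the denominator is at most $2(1+\delta)\sqrt{\zeta_1\zeta_3}/(N-q)$. Let $\delta\to0$.

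(iii) If $m^*\le k$, then by convexity $v$ is minimized over the positive integers at some $m_1\le k$. The numerator equals $v(m_1)/M$ and the denominator is at least $v(m_1)/N$.

If $m^*\ge N/k$, put $\phi(n)=\zeta_1/n+\zeta_2/N+\zeta_3n/N^2$. Since
$$V(n,m)=\frac{\zeta_1}n+\frac{\zeta_2}{nm}+\frac{\zeta_3\,n}{(nm)^2},$$
we have $V(n,m)\ge\phi(n)$ whenever $nm\le N$. The function $\phi$ is convex, with a minimum at $N/m^*\le k$. It is thus minimized over the positive integers at some $n_1\le k$. Finally, $V(n_1,M/n_1)\le(N/M)^2\phi(n_1)$. ∎

**Proof of Theorem 3.2.** (i) If an integer $q<N$ does not divide $M$, then $\Delta_M(q)\ge\log(1+1/q)$. Since $\cosh\log(1+1/q)=1+1/\{2q(q+1)\}$, Proposition 3.1(ii) yields
$$\sup_{f\in\mathcal F}\mathrm{Reg}_N(M,f)\ge\frac1{2q(q+1)}-\frac{2q}N.\tag{A.2}$$
Take for $q$ the least positive integer that does not divide $M$. Then $\mathrm{lcm}(1,\dots,q-1)\le N$, so that $q\le(1+o(1))y$ uniformly in $M$. The right-hand side of (A.2) is decreasing in $q$, and the claim follows.

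(ii) Take $q$ from Proposition 4.2 and note that $q\le\sqrt N$. By Proposition 3.1(ii), the supremum is at least
$$(1-N^{-1/2})\big(1+\tfrac12e^{-28\lambda(x)}\big)-1\ge\tfrac12e^{-28\lambda(x)}-2N^{-1/2}.$$
By (A.1), this is at least $e^{-29\lambda(x)}$. ∎

**Proof of Theorem 3.4.** Take $Q$, $k$ and $c$ from Theorem 4.1. We have $N/M\le1+3N^{-\varepsilon}$.

If $m^*\le k$ or $m^*\ge N/k$, the regret is at most $7N^{-\varepsilon}$ by Proposition 3.1(iii). If $k\le m^*\le\sqrt N$, then $\Delta_M(m^*)\le1/(k-1)$. If $\sqrt N\le m^*\le N/k$, then
$$\Delta_M(m^*)=\Delta_M(M/m^*)\le\Delta_M(N/m^*)+\log(N/M)\le\frac1{k-1}+3N^{-\varepsilon}.$$
In the last two cases, Proposition 3.1(i) bounds the regret by $(1+o(1))/(2k^2)$. This proves (i).

For (ii), use $\cosh t\le1+t^2$ for $0\le t\le1$. Proposition 3.1(i) and Theorem 4.1 bound the regret by $e^{-2c\lambda(m^*)}+6N^{-\varepsilon}$. By (A.1), this is at most $e^{-c\lambda(m^*)}$. ∎

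**Proof of Corollary 3.5.** The lower bounds are those of Theorem 3.2. For the first upper bound, let $N\to\infty$ and then $\varepsilon\to0$ in Theorem 3.4(i). For the second, take $\varepsilon=1/5$ in Theorem 3.4(ii). By (A.1), $\lambda(m^*)\ge\lambda(x)-\log2\ge\lambda(x)/2$ when $x\le m^*\le2x$. ∎

**Proof of Corollary 3.6.** Let $S$ be the set of the one or two positive integers nearest to $m^*$ on the logarithmic scale. By (2.2), they minimize $v$ over the positive integers. There is a neighborhood of $m^*$ whose points have all their nearest positive integers in $S$. For large $N$, the elements of $S$ are at most $k$ and hence divide $M$. Therefore $\widehat m\in S$ with probability going to one. On that event,
$$V(M/\widehat m,\widehat m)=\frac{v(\widehat m)}M\le\frac NM\min_{nm\le N}V(n,m).\qquad∎$$

**Proof of Theorem 4.1.** Put $Q_0=\mathrm{lcm}(1,\dots,k)$. Then $\log Q_0=(1-2\varepsilon+o(1))y$, and in particular $Q_0\ge\sqrt N$. We first record a standard fact.

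**Lemma A.1.** *For every real $z\in[1,Q_0]$, there is a divisor of $Q_0$ in $(z/2,z]$.*

*Proof.* Suppose that an integer $a$ has this property and let $q\le2a$ be a positive integer. Then $aq$ has it too: use a divisor of $a$ if $z<2a$, and $q$ times a divisor of $a$ if $z\ge q$. Now $\mathrm{lcm}(1,\dots,i)$ is obtained from $a=\mathrm{lcm}(1,\dots,i-1)$ by multiplying by some $q\le i\le2a$. The claim follows by induction on $i$. ∎

*Construction of $Q$.* For $j\ge2$, put
$$w_j=2^j,\qquad B_j=\varepsilon4^{-j}y,\qquad \log H_j=\frac{B_j\log w_j}{A\log y}.$$
Let $J$ be the largest integer such that $B_J\ge6A\log y$. Then $B_J<24A\log y$ and
$$\tfrac13\log y\le\log w_J\le\log y.$$
The sequence $H_j$ is decreasing and $\log H_J\ge2\log y$. Thus, for $2\le j\le J$,
$$4\le w_j\le y,\qquad y^2\le H_j\le e^y.$$
Let $R_j$ be an integer that satisfies the conclusions of Proposition 4.3 with the parameters $y,w_j,H_j$. The corresponding value of $B$ is $B_j$. Put $b_0=\lfloor\varepsilon y/4\rfloor$ and
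$$Q=Q_0\,2^{b_0}\prod_{j=2}^JR_j .$$
Since $\sum_{j\ge2}w_jB_j=\varepsilon y/2$, we have
$$\log Q\le(1-2\varepsilon+o(1))y+\tfrac14\varepsilon y+\tfrac12\varepsilon y\le(1-\varepsilon)y.$$
Note also that $2^{b_0}\ge4e^{B_2}$, because $B_2=\varepsilon y/16$.

*Case $k\le x\le e^{B_J}$.* Choose $b\ge0$ such that $z=x/2^b$ lies in $(k/2,k]$. Then $2^b\le x\le2^{b_0}$. Let $a$ be an integer nearest to $z$. It lies in $[1,k]$, so that $2^ba$ divides $Q$. Hence
$$\Delta_Q(x)\le|\log(a/z)|\le\frac{1/2}{\min\{a,z\}}\le\frac1{k-1}.$$
By (A.1), $\lambda(x)\le\log x\le24A\log y$. Therefore $1/(k-1)\le y^{-1/2}\le e^{-\lambda(x)/(48A)}$.

*Case $e^{B_J}\le x\le\sqrt N$.* Let $j$ be the least index in $\{2,\dots,J\}$ with $B_j\le\log x$. By Lemma A.1, there is a divisor $d_0$ of $Q_0$ such that $z=x/d_0$ lies in $[e^{B_j},2e^{B_j})$. Proposition 4.3 gives a divisor $d$ of $R_j$ and an integer $b\ge0$ with $|\log(2^bd/z)|\le H_j^{-1/2}$. Then $2^b\le2z\le2^{b_0}$, so that $d_02^bd$ divides $Q$. Thus
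$$\Delta_Q(x)\le H_j^{-1/2}\le\frac1y\le\frac1{k-1}.$$

It remains to compare $\log H_j$ with $\lambda(x)$. If $j>2$, then $\log x<4B_j$. If $j=2$, then $\log x\le y/2=8B_j/\varepsilon$. In both cases $\log x\le8B_j/\varepsilon$. Moreover,
$$\log\frac y{\log x}\le\log\frac y{B_j}=2\log w_j+\log\frac1\varepsilon\le\Big(2+\log\frac1\varepsilon\Big)\log w_j .$$
Multiplying these two bounds gives $\lambda(x)\le(8A/\varepsilon)(2+\log(1/\varepsilon))\log H_j$. The theorem follows with $c=\varepsilon/\{16A(2+\log(1/\varepsilon))\}$, which is smaller than $1/(48A)$. ∎

**Proof of Proposition 4.2.** Write $\lambda$ for $\lambda(x)$.

Suppose first that $x\le e^{13\lambda}$. The product of the primes in $[x,2x]$ is $e^{(1+o(1))x}$, which exceeds $N$ because $x\ge2y$. One of these primes, say $q$, does not divide $M$. Hence
$$\Delta_M(q)\ge\log(1+1/q)\ge1/(4x)\ge e^{-14\lambda}.$$

Suppose now that $x>e^{13\lambda}$. Then $\log x>\sqrt y$, since otherwise (3.1) would give $\lambda\ge\frac12\log x$. In particular $\lambda\ge\sqrt y\log2/\log y$. Let us count the divisors $d\le2x$ of $M$.

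The part of $d$ made of primes at most $y^{1/4}$ takes at most $y^{y^{1/4}}\le e^\lambda$ values, because each exponent has at most $y$ possible values. Counted with multiplicity, $M$ has at most $S=4y/\log y$ larger prime factors, and $d$ uses at most $r=4\log(2x)/\log y\le S$ of them. The number of such selections is at most
$$(S/r)^r(1+r/S)^S\le(eS/r)^r=\exp\Big\{\frac{4\log(2x)}{\log y}\log\frac{ey}{\log(2x)}\Big\}\le e^{11\lambda},$$
where the last step uses $\log(y/\log x)\ge\log2$. Thus $M$ has at most $e^{12\lambda}$ divisors up to $2x$.

It follows that $[x,2x]$ contains an open interval of length at least $xe^{-12\lambda}/2\ge2$ that contains no divisor of $M$. Let $q$ be an integer nearest to its midpoint. Every divisor $d$ of $M$ satisfies $|d-q|\ge xe^{-12\lambda}/8$, and hence
$$|\log(d/q)|\ge\log\big(1+|d-q|/q\big)\ge\log\big(1+e^{-12\lambda}/16\big)\ge e^{-14\lambda}.\qquad∎$$

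**Proof of Corollary 4.4.** Take $Q$, $k$ and $c$ from Theorem 4.1 with $\varepsilon=1/5$, and put $M=Q\lfloor N/Q\rfloor$. Then $M\ge N-N^{4/5}$. For $k\le x\le M/k$, the number $x'=\min\{x,M/x\}$ lies in $[k,\sqrt N]$. By symmetry,
$$\Delta_M(x)\le\min\{1/(k-1),\,e^{-c\lambda(x')}\}.\tag{A.3}$$
The integers $i$ and $M/i$ divide $M$ for all $i\le k$. With (A.3), this shows that consecutive divisors of $M$ have ratio at most two.

Given a positive integer $a<M$, subtract the largest divisor $d\le a$ of $M$, and repeat until zero is reached. Since $a<2d$, the remainder is less than both $d$ and $a/2$. The divisors used are therefore distinct, and $M$ is practical.

Let us count the steps. For the current value $a$, put $a'=\min\{a,M/a\}$. Each step at least halves $a$, so there are $O(\log y)$ steps with $a'<y^2$.

Suppose that $a'\ge y^2$. By (A.1) and (A.3), $\Delta_M$ is at most $\delta=2e^{-c\lambda(a')}$ on $[a/2,a]$, and $\delta\le\log2$. Applying this bound at $ae^{-\delta}$ gives a divisor in $[ae^{-2\delta},a]$. The remainder is thus at most $2\delta a\le ae^{-c\lambda(a')/2}$.

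For an integer $r$ with $1\le r\le\log_2y$, consider those of these steps for which $2^{-r-1}y<\log a'\le2^{-r}y$. There, $\log a$ lies in one of two intervals of length $2^{-r-1}y$. Each step decreases $\log a$ by at least
$$\frac c2\,\lambda(a')\ge\frac c2\,2^{-r-1}y\,\frac{r\log2}{\log y}.$$
The number of such steps is $O(1+r^{-1}\log y)$. Summing over $r$ gives $O(\log y\,\log\log y)$ steps in all. ∎

## Appendix B. Random products

This appendix proves Proposition 4.3. For a law $\nu$ on the positive integers and an integer $\ell$, put
$$\widehat\nu(\ell)=\sum_a\nu(a)\,e^{2\pi\mathrm i\ell\log_2a}.$$
The constants implied by $O(\cdot)$ are absolute, and $y$ is larger than an absolute constant.

### B.1. Facts about the zeta function

Let $\rho=\beta+\mathrm i\gamma$ run over the nontrivial zeros of the Riemann zeta function $\zeta(s)$, counted with multiplicity. The following facts are classical; see [10, Theorem 10.13 and Lemmas 12.2 and 12.4].

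(Z1) For every real $\tau$, there are $O(\log(|\tau|+2))$ zeros with $|\gamma-\tau|\le1$.

(Z2) We have $(\zeta'/\zeta)(-1+\mathrm i\tau)=O(\log(|\tau|+2))$. Moreover, there are arbitrarily large $\tau$ such that $(\zeta'/\zeta)(u\pm\mathrm i\tau)=O(\log^2\tau)$, uniformly for $-1\le u\le2$.

We also need a zero-density estimate of the type introduced by Halász and Turán [6]. The version below follows from [1, Theorem 1.2].

(Z3) For $0<\eta\le1/50$ and $\tau\ge3$, the number of zeros with $\beta>1-\eta$ and $|\gamma|<\tau$ is $O(\tau^{58\eta^{3/2}}\log^{12}\tau)$.

### B.2. The frequencies missed by each level

Put $\mathcal B_{-1}=\{1,\dots,\lfloor H\rfloor\}$ and, for $0\le i\le I$,
$$\mathcal B_i=\{\ell\in\mathcal B_{-1}:|\widehat\nu_i(\ell)|>1/y\}.$$

**Lemma B.1.** *The set $\mathcal B_I$ is empty. For $-1\le i<I$, the set $\mathcal B_i$ has at most $y^{16}H^{2^{-3i/2}}$ elements.*

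*Proof.* At level $I$, rounding $P_I2^U$ down changes its base-two logarithm by at most $2/P_I$. Without rounding, that logarithm is uniform modulo one. Since $P_I\ge H^{150}$, we get $|\widehat\nu_I(\ell)|\le4\pi H/P_I\le1/y$ for $1\le\ell\le H$.

The case $i=-1$ is trivial. Let $0\le i<I$, and write $P=P_i$ and $\eta=2^{-i}/50$. Then $P^{-\eta}=y^{-3}$. Put $\kappa(u)=\max\{0,1-|u|/\log2\}$ and
$$G(t)=\sum_{a\ge1}\Lambda(a)\,a^{-1+\mathrm it}\,\kappa(\log(a/P)).$$
We have $\widehat\nu_i(\ell)=G(t_\ell)/G(0)$, where $t_\ell=2\pi\ell/\log2$. By the prime number theorem, $G(0)\to\log2$ as $P\to\infty$. Hence $G(0)\ge1/2$.

The function
$$\Phi(z)=\int\kappa(u)e^{zu}\,du=\frac{(2^{z/2}-2^{-z/2})^2}{z^2\log2}$$
is entire. It is $O(1/(1+(\mathrm{Im}\,z)^2))$ for $|\mathrm{Re}\,z|\le2$, and it vanishes at $z=\mathrm it_\ell$ for every $\ell\ne0$. By Mellin inversion,
$$G(t)=-\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=1}\frac{\zeta'}{\zeta}(1-\mathrm it+z)\,\Phi(z)P^z\,dz .$$
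By (Z2), the line of integration can be moved to $\mathrm{Re}\,z=-2$. This gives
$$G(t)=\Phi(\mathrm it)P^{\mathrm it}-\sum_\rho\Phi(\rho-1+\mathrm it)P^{\rho-1+\mathrm it}+O\big(P^{-2}\log(|t|+2)\big).$$

Take $t=t_\ell$ with $1\le\ell\le H$. The first term vanishes and $\log(t+2)=O(y)$. By (Z1), the zeros with $\beta\le1-\eta$ contribute $O(yP^{-\eta})=O(y^{-2})$. By (Z1) again, the zeros with $|\gamma+t|>y^3$ contribute
$$O\Big(\sum_{j\ge y^3-1}\frac{\log(t+j+2)}{j^2}\Big)=O(y^{-2}).$$
Therefore $|\widehat\nu_i(\ell)|\le1/y$, unless some zero satisfies both $\beta>1-\eta$ and $|\gamma+t_\ell|\le y^3$.

Such a zero has $|\gamma|\le10H+y^3<H^4$. It is associated with at most $y^3$ values of $\ell$, because the $t_\ell$ are more than $9$ apart. By (Z3) and $\log H\le y$, the set $\mathcal B_i$ has $O(y^{15}H^{232\eta^{3/2}})$ elements. Finally, $232\eta^{3/2}\le2^{-3i/2}$. ∎

### B.3. Proof of Proposition 4.3

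*Size.* The definition of $I$ and (4.1) give $2^I\log y\le2\log H$, and hence $I+1\le2^I\le y$. An integer drawn at level $i$ is at most $2P_i$, and $\log(2P_i)\le151\cdot2^i\log y$. Since $w\le y$,
$$s_i\le\frac{73\log y+12\cdot2^{-3i/2}\log H}{\log w}.$$
Therefore
$$\sum_{i=0}^Is_i\log(2P_i)\le\frac{151\log y}{\log w}\Big(73\cdot2^{I+1}\log y+12\log H\sum_{i\ge0}2^{-i/2}\Big)\le\frac{151\cdot333\,\log y\log H}{\log w}\le B.$$
It follows that $\log R\le wB$. It also follows that a product of one integer from each batch is a divisor of $R$ not larger than $e^B$.

*Fourier coefficients.* Given the draws, choose one member of each batch, uniformly and independently. Let $\mu$ be the law of their product. Then $\widehat\mu(\ell)$ is the product of the batch averages of $e^{2\pi\mathrm i\ell\log_2a}$. These averages are independent and have modulus at most one.

If $\ell\in\mathcal B_{-1}\setminus\mathcal B_i$, the average $W$ over a batch of level $i$ satisfies
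$$\mathrm E|W|^2\le\frac1w+|\widehat\nu_i(\ell)|^2\le\frac2w\le w^{-1/2}.$$
Hence $\mathrm E|W|\le w^{-1/4}$ and $\mathrm E|\widehat\mu(\ell)|\le w^{-s_i/4}$.

Since $\mathcal B_I$ is empty, every $\ell\in\mathcal B_{-1}$ belongs to $\mathcal B_{i-1}\setminus\mathcal B_i$ for some $i\in\{0,\dots,I\}$. By Lemma B.1 and the choice of $s_i$,
$$\mathrm E\sum_{1\le\ell\le H}|\widehat\mu(\ell)|\le\sum_{i=0}^I|\mathcal B_{i-1}|\,w^{-s_i/4}\le\frac{I+1}{y^2}\le\frac1y .$$
By Markov's inequality, with probability at least $1-4/y$,
$$\sum_{1\le\ell\le H}|\widehat\mu(\ell)|\le\frac14.\tag{B.1}$$

*Density.* Assume (B.1). Put $H'=\lfloor H\rfloor+1$ and denote by $\|u\|$ the distance from $u$ to the nearest integer. The Fejér kernel satisfies
$$F(u)=\sum_{|\ell|<H'}\Big(1-\frac{|\ell|}{H'}\Big)e^{2\pi\mathrm i\ell u}=\frac1{H'}\Big(\frac{\sin\pi H'u}{\sin\pi u}\Big)^2\le\frac1{4H'\|u\|^2}.$$
For every $z\ge e^B$, (B.1) gives
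$$\sum_d\mu(d)\,F(\log_2(d/z))\ge1-2\sum_{1\le\ell\le H}|\widehat\mu(\ell)|\ge\frac12.$$
Thus some $d$ in the support of $\mu$ satisfies $\|\log_2(d/z)\|\le(2H')^{-1/2}\le H^{-1/2}$. In other words, $|\log_2(2^bd/z)|\le H^{-1/2}$ for some integer $b$. Since $d\le e^B\le z$ and $H^{-1/2}<1$, we have $b\ge0$. Passing to natural logarithms only decreases the error. ∎

## Appendix C. Calculations for the unfavorable models

**Lemma C.1.** *For all $x>0$ and $\delta>0$, there is $f\in\mathcal F$ such that $m^*=x$ and $\zeta_2\le2\delta\sqrt{\zeta_1\zeta_3}$.*

*Proof.* Let the inputs be uniform on $[0,1]$, and let $Z$ equal $\pm1$ with equal probabilities. For $0<a\le1/4$ and $\sigma>0$, put $\psi=\mathbf 1_{[0,a]}-\mathbf 1_{[1-a,1]}$ and
$$f(X,Z)=\sum_{j=1}^pj\,\psi(X_j)+\sigma Z .$$
The output is bounded, and the discriminators $D_j=2aj^2$ are distinct. With $S_p=\sum_{j=1}^pj^2$, we have $\mathrm E\,g(X)^2=2aS_p$. Hence $\zeta_2=4paS_p\sigma^2$ and $\zeta_3=p\sigma^4$.

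Given $X_1$, the variables $g_0$ and $g_1$ are independent with the same law, and $\mathrm E(g_0^2|X_1)\ge\psi(X_1)^2$. Therefore
$$\zeta_1\ge\mathrm{Var}(g_0g_1)\ge\mathrm E\,\psi(X_1)^4-D_1^2=2a-4a^2\ge a.$$
It follows that $\zeta_2/(2\sqrt{\zeta_1\zeta_3})\le2S_p\sqrt{pa}$. This is at most $\delta$ if $a$ is small enough, whatever $\sigma$. Since $\zeta_1$ does not depend on $\sigma$, we can then choose $\sigma$ so that $m^*=\sigma^2\sqrt{p/\zeta_1}$ equals $x$. ∎

## References

[1] C. Bellotti, *Explicit zero density estimate near unity*, arXiv:2311.05136, 2023.

[2] D. Berend and J. E. Harmse, *Gaps between consecutive divisors of factorials*, Ann. Inst. Fourier, 43 (1993), pp. 569–583.

[3] T. F. Bloom and W. van Doorn, *Optimal bounds for the length and number of unit fraction representations*, arXiv:2611.33241, 2026.

[4] J. M. Campbell, *On a problem due to Erdős related to practical numbers*, arXiv:2612.01830, 2026.

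[5] P. Erdős and A. Rényi, *Probabilistic methods in group theory*, J. Analyse Math., 14 (1965), pp. 127–138.

[6] G. Halász and P. Turán, *On the distribution of roots of Riemann zeta and allied functions, I*, J. Number Theory, 1 (1969), pp. 121–137.

[7] S. D. Hughes, *Sums of distinct divisors of factorials*, arXiv:2609.10902, 2026.

[8] H. M. Kouye and G. Mazo, *Regularizing nested Monte Carlo Sobol' index estimators to balance the trade-off between explorations and repetitions in global sensitivity analysis of stochastic models*, preprint hal-03814478.

[9] G. Mazo, *An optimal tradeoff between explorations and repetitions in global sensitivity analysis for stochastic computer models*, preprint hal-02113448v3, 2020. All references are to this version.

[10] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*, Cambridge University Press, 2007.

[11] OpenAI, *Short Egyptian fractions*, preprint, github.com/openai/math, 2026.

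[12] E. Saias, *Entiers à diviseurs denses 1*, J. Number Theory, 62 (1997), pp. 163–191.

[13] I. M. Sobol, *Sensitivity estimates for nonlinear mathematical models*, Math. Modelling Comput. Experiments, 1 (1993), pp. 407–414.

[14] Y. Sun, D. W. Apley, and J. Staum, *Efficient nested simulation for estimating the variance of a conditional expectation*, Oper. Res., 59 (2011), pp. 998–1007.

[15] G. Tenenbaum, *Sur un problème extrémal en arithmétique*, Ann. Inst. Fourier, 37, no. 2 (1987), pp. 1–18.

[16] W. van Doorn, *Practical numbers and Egyptian fractions*, note, github.com/Woett, 2026.

[17] M. D. Vose, *Integers with consecutive divisors in small ratio*, J. Number Theory, 19 (1984), pp. 233–238.

[18] M. D. Vose, *Egyptian fractions*, Bull. London Math. Soc., 17 (1985), pp. 21–24.

[19] K. Younis, *Asymptotics for smooth numbers in short intervals*, arXiv:2409.05761, 2024.

[20] J. Zhang and X. Chen, *Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling*, arXiv:2607.05809, 2026.
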